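\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cs}{c_{\mathtt{stick}}}
\newcommand{\cm}{c_{\mathtt{max}}}
\newcommand{\Nin}{N_{\mathtt{in}}}
\newcommand{\Nde}{N_{\mathtt{de}}}
\newcommand{\coinA}{\mathit{coin}_{\mathtt{A}}}
\newcommand{\coinB}{\mathit{coin}_{\mathtt{B}}}

\begin{document}

\title{Fickle vs. Loyal Mining:\\ A Short Proof of the Equilibrium Theorem,\\ and Its Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two coins share mining hardware, a miner can stay with one coin or follow the difficulty back and forth, which is called \emph{fickle mining}. Kwon, Kim, Shin, and Kim modeled this choice as a game. Their main theorem lists the equilibria when all profit-seeking miners are small. In each of them, the cheaper coin has no loyal miner outside its committed faction.

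We give a short proof. Its central step adds the weighted gains of two miners who turn fickle, so that the unknown return of the dearer coin cancels. We use the equilibrium test of the original proof, which agrees with Nash equilibrium when powers are equal. The proof covers all parameters except equal prices with no faction, where the theorem is false. For Nash equilibria with unequal powers, the same argument gives the conclusion about loyal miners under a condition on the adjustment windows, and we show that this condition is sharp. We also rederive the equilibria for infinitesimal miners and add those that the original list omits.
\end{abstract}

\section{Introduction}

Bitcoin~\cite{nakamoto} is maintained by miners, who spend computational power in exchange for new coins. Since Bitcoin Cash split from it in 2017, the same machines have been able to mine either chain. A \emph{fickle} miner visits the cheaper coin while its difficulty is low and leaves when the difficulty rises. The slow period that follows is left to that coin's \emph{loyal} miners.

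Kwon et al.~\cite{kwon} asked whether a profit-seeking miner would ever remain loyal. Their main theorem~\cite[Theorem V.2]{kwon} says that small miners would not, and it lists the equilibria when the faction committed to the cheaper coin is absent, small, or large.

\smallskip\noindent\textbf{The original proof.}
The proof in \cite[Appendix A]{kwon} has three steps. States without loyal miners lead to a quadratic inequality. States without fickle miners are handled by clearing denominators, passing to an auxiliary cubic, and locating the roots of its derivative. The remaining states are handled by comparing the positions and slopes of two implicit curves. The cases with a faction are only indicated.

\smallskip\noindent\textbf{A shorter proof.}
We keep the quadratic and replace the other two steps by one addition. Let $u$ be the return on the dearer coin, and let $k/b\ge k/s$ be the returns on the cheaper coin in its easy and hard phases. After normalization, the advantages of fickle mining over the two steady strategies are $k/b-u$ and $u-k/s$. Their sum is nonnegative, whatever $u$ is. A miner who switches also moves the state a little, and for two small miners of equal power these effects have a positive sum. Hence one of the two gains by switching.

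\smallskip\noindent\textbf{The statement being proved.}
Kwon et al.\ define pure Nash equilibria, but their proof and their formula test every miner's power in every occupied strategy. We call a state that passes this test \emph{stable}. The two notions coincide for equal powers. For unequal powers their formula is correct for stable states and can fail for Nash equilibria, so we treat both. One parameter choice, equal prices with no faction, must be excluded under either notion.

Our contributions are the following.
\begin{enumerate}
\item We give a short, self-contained proof of the theorem for stable states, with explicit thresholds, outside that one parameter choice (Theorem~\ref{thm:main}(a)).
\item The same proof treats Nash equilibria with unequal small powers, under a condition that holds whenever the window for raising the difficulty is at least as long as the window for lowering it (Theorem~\ref{thm:main}(b)).
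\item We determine all equilibria for infinitesimal miners, correcting one case of \cite[Theorem V.3]{kwon} (Theorem~\ref{thm:inf}).
\item We show by examples that the restrictions above are necessary (Proposition~\ref{prop:limits}).
\end{enumerate}

\section{Preliminary}

A proof-of-work coin resets its difficulty from the time taken by recent blocks. We normalize so that power $z$ at difficulty $D$ finds $z/D$ blocks per time unit, and a window mined with power $z$ resets the difficulty to $z$. The difficulty thus lags one window behind the power. Fickle miners arrive when it reflects their absence and leave when it reflects their presence.

\section{Related work}

Meshkov et al.~\cite{meshkov} analyzed profitable switching across difficulty windows under the name coin-hopping. Goren and Spiegelman~\cite{goren} showed that idling in alternate windows can beat steady mining, and Grunspan and P\'erez-Marco~\cite{grunspan} computed the profit from alternating between two networks. Spiegelman et al.~\cite{spiegelman} proved that better responses converge in a game where each miner selects one coin. Bissias et al.~\cite{bissias} proved that cautious greedy miners converge to the allocation proportional to rewards. These works use other models, and we know of no proof of the present theorem besides the original.

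Several of our ingredients come from Kwon et al.~\cite{kwon}: the model, the quadratic for states without loyal miners, and the choice of the two switches to fickle mining as the deviations to examine. Our equations $u=k/b$ and $u=k/s$ are their two zone boundaries in other variables. What we add is the weighted sum that cancels $u$, an estimate that stays valid as the loyal power tends to zero, and a completed square that gives the lower threshold. No result of the cited papers is used in our proofs.

\section{Model}

This section recalls the game $\mathcal{G}(\bm c,\cs)$ of \cite{kwon}.

\subsection{Notation and assumptions}

A block of $\coinA$ is worth $1$ and a block of $\coinB$ is worth $k\in(0,1]$. The total power is $1$. A faction of power $\cs\in[0,1)$ always mines $\coinB$. The rest belongs to finitely many \emph{free} players with powers $c_i>0$, the largest being $\cm$. Each free player chooses fickle mining ($\F$), $\coinA$ only ($\A$), or $\coinB$ only ($\B$).

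The total powers using these strategies are $r_\F,r_\A,r_\B$, where $r_\B$ includes the faction. The \emph{state} is $(r_\F,r_\B)$. In the finite game, sets of equilibrium states are understood to contain only states produced by strategy vectors. We also write a state as $[s,b]$, where
\[
s=r_\F+r_\B,\qquad b=r_\B .
\]
The difficulty of $\coinB$ rises after $\Nin>0$ blocks and falls after $\Nde>0$ blocks. Put
\[
\rho=\frac{\Nin}{\Nde},\qquad \theta=\frac{k}{1+k},\qquad
\gamma=\frac{1+\sqrt{1+\rho}}{2}>1 .
\]

\subsection{Payoff function}

In its easy phase, $\coinB$ has power $s$ and difficulty $b$ for time $\Nin b/s$. In its hard phase, it has power $b$ and difficulty $s$ for time $\Nde s/b$. The two phases occupy the fractions of time
\[
p=\frac{\rho b^2}{W},\qquad q=\frac{s^2}{W},\qquad\text{where } W=\rho b^2+s^2 .
\]
The difficulty of $\coinA$ is its average power. Thus the average power on $\coinB$ and the return on $\coinA$ are
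\[
h=ps+qb\in[b,s],\qquad u=\frac1{1-h}.
\]
The payoffs per unit of power in \cite[Section IV-B]{kwon} are then
\begin{equation}\label{eq:pay}
U_\A=u,\quad U_\F=p\,\frac kb+qu,\quad U_\B=p\,\frac kb+q\,\frac ks .
\end{equation}
For $b=0<s$ we read $p/b=\rho b/W$ as $0$, so that $U_\A=U_\F=1$ and $U_\B=k/s$. At $[0,0]$ we have $U_\A=1$ and $U_\B=\infty$, and at $[1,1]$ we have $U_\B=k$ and $U_\A=\infty$. The infinite values belong to unused strategies and matter only for infinitesimal players. Subtracting in \eqref{eq:pay} gives
\begin{equation}\label{eq:diff}
U_\F-U_\A=p\Big(\frac kb-u\Big),\quad
U_\F-U_\B=q\Big(u-\frac ks\Big).
\end{equation}

\section{Game analysis}

\subsection{Equilibrium in the finite game}

Let $\sigma$ be a strategy, and let $c>0$ be at most the free power using $\sigma$. A state \emph{passes the test $(\sigma,c)$} if, whenever power $c$ moves from $\sigma$ to another strategy $\tau$, the payoff $U_\tau$ after the move is at most $U_\sigma$ before it.

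\begin{definition}
A strategy vector $(\sigma_i)$ is a \emph{Nash equilibrium} if its state passes $(\sigma_i,c_i)$ for every free player $i$. A state is \emph{stable} if it passes every test $(\sigma,c_i)$ that is defined there. The set of stable states is $\mathcal E(\bm c,\cs)$.
\end{definition}

These tests are the three pairs of inequalities that open \cite[Appendix A]{kwon}. A vector with a stable state is a Nash equilibrium, and the converse holds if all $c_i$ are equal. We first show that no small free player is loyal to $\coinB$.

\begin{lemma}\label{lem:loyal}
Let $(k,\cs)\ne(1,0)$. There is $\varepsilon=\varepsilon(k,\rho,\cs)>0$ such that, if $\cm<\varepsilon$, every stable state has $r_\B=\cs$. If moreover $\rho(1+\rho)>k$, so does every Nash equilibrium.
\end{lemma}

It remains to search the line $r_\B=\cs$. For $0<c<k$ put
\[
g(c)=\frac k2+\frac{\sqrt{\Nde^2k^2+4\Nde\Nin(kc-c^2)}}{2\Nde},
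\]
and let
\[
X=\max_i g(c_i),\qquad x=\frac{k}{1+k\gamma},\qquad y=\theta .
\]
Note that $0<x<y<1$.

\begin{theorem}\label{thm:main}
Let $(k,\cs)\ne(1,0)$. There is $\varepsilon=\varepsilon(k,\rho,\cs)>0$ such that the following hold if $\cm<\varepsilon$.

(a) The set $\mathcal E(\bm c,\cs)$ equals
\begin{equation}\label{eq:main}
\begin{cases}
\{(r_\F,0): X\le r_\F\le1\} & \text{if } \cs=0,\\
\{(1-\cs,\cs)\} & \text{if } 0<\cs<x,\\
\{(0,\cs)\} & \text{if } \cs>y .
\end{cases}
\end{equation}

(b) Suppose also that $\rho(1+\rho)>k$. Then the last two lines of \eqref{eq:main} give the states of the Nash equilibria as well. For $\cs=0$, a vector is a Nash equilibrium exactly when $r_\B=0$, every $\F$-player satisfies $r_\F\ge g(c_i)$, and every $\A$-player satisfies $r_\F\ge g(c_i)-c_i$.

For $k<1$, a single $\varepsilon$ serves all $\cs$ in any given compact subset of $[0,x)\cup(y,1)$.
\end{theorem}

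Part (a) is Theorem V.2 of \cite{kwon}, where $x$ and $y$ are left unspecified. Appendix~\ref{app:main} contains the whole proof of Lemma~\ref{lem:loyal} and Theorem~\ref{thm:main}.

\subsection{Equilibrium with infinitesimal players}

An infinitesimal player does not move the state. All states with $r_\B\ge\cs$ are now allowed, and a state is an equilibrium if every strategy carrying free power has the largest payoff there. Let $\alpha\in(0,\theta)$ be the unique real root of $\rho\alpha^3+(1+k)\alpha=k$.

\begin{theorem}\label{thm:inf}
With infinitesimal free players, the equilibria are $(0,\theta)$, provided that $\cs\le\theta$, together with the following.
\begin{enumerate}
\item If $\cs=0$: all $(r_\F,0)$ with $k\le r_\F\le1$.
\item If $0<\cs\le\alpha$: the state $(1-\cs,\cs)$ and, exactly when $k\gamma<1$ and $\cs\ge x$, one or two further states with $r_\B=\cs$.
\item If $\alpha<\cs\le\theta$: the unique state $(\beta,\cs)$ at which $U_\F=U_\A$.
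\item If $\cs>\theta$: the state $(0,\cs)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:inf}. This is Theorem V.3 of \cite{kwon}, except that the further states in Case 2 are missing there. They too leave $\coinB$ with no loyal miner outside its faction.

\smallskip\noindent\textbf{Example.}
Let $\rho=1$, $k=1/2$, and $b=\cs=5/16$. Then $b<\alpha$, because $b^3+3b/2=2045/4096<k$. Both $s=2b$ and $s=3b$ give $h=3/8$ and $u=8/5=k/b$. Hence $r_\F=5/16$ and $r_\F=10/16$ are equilibria, in addition to $r_\F=11/16$.

\section{Discussion}

\noindent\textbf{The hypotheses are needed.}
Each restriction in Theorem~\ref{thm:main} is forced by an example, as we prove in Appendix~\ref{app:limits}.

\begin{proposition}\label{prop:limits}
For every $\varepsilon>0$, each of the following occurs for some power vector with $\cm<\varepsilon$.
\begin{enumerate}
\item If $(k,\cs)=(1,0)$: the powers are equal and some stable state has $r_\B>0$.
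\item If $\rho(1+\rho)\le k$ and $\cs<\theta$: some Nash equilibrium has $r_\F=0$ and $r_\B>\cs$.
\item If $k<1$ and $\cs=0$: some Nash equilibrium has $r_\B=0$ and $r_\F<X$.
\item If $\cs>\max\{y,1-\varepsilon\}$: the state $(0,\cs)$ is not that of a Nash equilibrium.
\end{enumerate}
\end{proposition}

Items 2 and 3 show that \eqref{eq:main} cannot be read as a general statement about Nash equilibria with unequal powers. Item 4 shows that $\varepsilon$ must depend on $\cs$.

\smallskip\noindent\textbf{Application to the Bitcoin system.}
For Bitcoin Cash before November 2017, Kwon et al.\ take $\Nin=2016$ and $6\le\Nde\le2016$. Every fixed value in this range gives $\rho(1+\rho)\ge2>k$, so the condition in Theorem~\ref{thm:main}(b) holds. We do not address their extensions to state-dependent windows and per-block adjustment.

\section{Conclusion}

Fickle mining takes one phase from each steady strategy, and so its two normalized advantages have a nonnegative sum. This fact and one first-order calculation determine the stable states in the three cases of Kwon et al., unless prices are equal and there is no faction. For Nash equilibria with unequal small powers, the calculation also gives the sharp condition $\rho(1+\rho)>k$ for the loss of free loyal miners.

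\appendices

\section{Proof of Lemma~\ref{lem:loyal} and Theorem~\ref{thm:main}}\label{app:main}

Throughout, $\delta=\cm$ is sufficiently small. Fix $b_0$ with $\max\{\theta,\cs\}<b_0<1$. Constants in $O(\cdot)$ depend only on $k$, $\rho$, and $b_0$.

\smallskip\noindent\textbf{First step: equilibria avoid the corners.}
Consider a Nash equilibrium. An $\A$-player does not gain by choosing $\B$, so $k/(s+\delta)\le1/(1-s)$ unless $s=1$. A free $\B$-player does not gain by choosing $\A$, so $1/(1-b+\delta)\le k/b$ unless $b=\cs$. Thus $s\ge\theta-\delta$ and $b\le\max\{\theta+\delta,\cs\}$. The state, and every state reached from it by moving power at most $\delta$, therefore lies in the compact convex set
\[
K=\{[s,b]: 0\le b\le s\le 1,\ s\ge\theta/2,\ b\le b_0\}.
\]
On $K$, the denominators $W\ge s^2$ and $1-h\ge q(1-b)$ are bounded away from $0$, since $q\ge1/(1+\rho)$. So $p$, $q$, the payoffs, and their first derivatives are bounded and Lipschitz on $K$.

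\smallskip\noindent\textbf{Second step: the gain from one switch.}
If $b>0$ and the states involved lie in $K$, then
\begin{align}
U_\F[s+c,b]-U_\A[s,b]&=p'\big(k/b-u+O(c)\big),\label{eq:AF}\\
U_\F[s,b-d]-U_\B[s,b]&=q\big(u-k/s+O(d)\big),\label{eq:BF}
\end{align}
where a prime denotes the value at $[s+c,b]$.

Equation \eqref{eq:BF} follows from \eqref{eq:diff} and the Lipschitz bound. The left side of \eqref{eq:AF} equals $p'(k/b-u)+q'(u'-u)$, so we need $u'-u=O(p'c)$. Since $\partial_sp=-2pq/s\le0$, we have
\[
|\partial_sh|=p\,|1-2q(s-b)/s|\le p .
\]
Hence $|h'-h|\le pc\le(1+c/s)^2p'c$, and $u'-u=uu'(h'-h)=O(p'c)$. In both formulas $u$ may be evaluated at either of the two states, so they also describe the reverse switches.

\smallskip\noindent\textbf{Third step: proof of Lemma~\ref{lem:loyal}.}
Suppose that a Nash equilibrium has a free $\B$-player. Then \eqref{eq:BF} gives $u\le k/s+O(\delta)$. Since $u\ge1/(1-\cs)>k$, this forces $s<1$. So there is an $\A$-player, and \eqref{eq:AF} gives
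\[
k/s\le k/b\le u+O(\delta)\le k/s+O(\delta).
\]
Thus $s-b=O(\delta)$ and $s=k(1-h)+O(\delta)$. As $b\le h\le s$, both $s$ and $b$ are $\theta+O(\delta)$.

At $[\theta,\theta]$ we have $s=b$ and $u=k/b=1+k$. The derivatives of the weights $p,q$ therefore cancel in both $h$ and $U_\F$, leaving
\[
\partial_sU_\F=pq\,u^2,\qquad \partial_bU_\F=(q^2-p/k)\,u^2
\]
at that point, where $q=1/(1+\rho)$ and $p=\rho q$.

Let $(\A,c)$ and $(\B,d)$ be any passed tests with $c,d\le\delta$. Divide the gains from switching to $\F$ by $p$ and $q$, and add. By \eqref{eq:diff} and the mean value theorem,
\begin{align*}
0\ge{}&\frac{U_\F[s+c,b]-U_\A[s,b]}{p}+\frac{U_\F[s,b-d]-U_\B[s,b]}{q}\\
={}&\frac kb-\frac ks+(1+k)^2\Big(\frac{c-d}{1+\rho}+\frac{\rho d}{k}\Big)+O\big(\delta(c+d)\big).
\end{align*}
Since $k/b\ge k/s$, we obtain
\begin{equation}\label{eq:key}
\frac{c-d}{1+\rho}+\frac{\rho d}{k}\le O\big(\delta(c+d)\big).
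\end{equation}
Let $d$ be the power of the free $\B$-player. At a stable state we may take $c=d$, because $r_\A=1-\theta+O(\delta)>d$, and then \eqref{eq:key} fails for small $\delta$. If $\rho(1+\rho)>k$, let $c$ be the power of any $\A$-player. Both $c$ and $d$ then have positive coefficients on the left of \eqref{eq:key}, which again fails. \hfill$\square$

\smallskip\noindent\textbf{Fourth step: proof of Theorem~\ref{thm:main}.}
By Lemma~\ref{lem:loyal}, only states with $b=\cs$ need to be considered.

\emph{Large faction.} If $b>\theta$, then $u\ge1/(1-b)>k/b$ for every $s$. By \eqref{eq:AF}, an $\F$-player would gain by choosing $\A$, so $s=b$. This state is stable: a switch to $\F$ loses by \eqref{eq:AF}, and a switch to $\B$ pays less than $k/b$.

\emph{Small faction.} From $h=bs(\rho b+s)/W$ and $\rho=4\gamma(\gamma-1)$ we get
\begin{equation}\label{eq:square}
\gamma b-h=(\gamma-1)\,b\,(s-2\gamma b)^2/W\ge0 .
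\end{equation}
If $0<b<x$, then $b<k(1-\gamma b)$, so $u\le1/(1-\gamma b)<k/b$ for every $s$. By \eqref{eq:AF}, an $\A$-player would gain by choosing $\F$, so $s=1$. There we also have $u\ge1/(1-b)>k/s$, and \eqref{eq:AF} and \eqref{eq:BF} show that this state is stable.

\emph{No faction.} If $b=0$, then $\F$ and $\A$ pay $1$, before and after any switch between them. Power $c$ switching to $\B$ produces the state $[t,c]$, where $t=r_\F$ if it leaves $\F$ and $t=r_\F+c$ if it leaves $\A$. It then earns $k(\rho c+t)/(\rho c^2+t^2)$. This is at most $1$ exactly when
\[
t^2-kt-\rho c(k-c)\ge0 ,
\]
that is, for $c<k$, when $t\ge g(c)$. Hence the tests $(\F,c)$ and $(\A,c)$ are passed exactly when
\begin{equation}\label{eq:edge}
r_\F\ge g(c)\qquad\text{and}\qquad r_\F\ge g(c)-c,
\end{equation}
respectively. This completes (b). Either condition gives $r_\F\ge k-\delta>\delta$, so at a stable state every test $(\F,c_i)$ is defined. Stability is therefore equivalent to $r_\F\ge X$, which completes (a).

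Finally, let $k<1$ and let $\cs$ range over a compact subset of $[0,x)\cup(y,1)$. One $b_0$ serves the whole set, and the gaps $u-k$ and $|u-k/b|$ used above are bounded below uniformly. So one $\varepsilon$ suffices. \hfill$\square$

\section{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

Neither $[0,0]$ nor $[1,1]$ is an equilibrium. If $b=0<s$, the payoffs of $\F,\A,\B$ are $1,1,k/s$, so the condition is $s\ge k$. For $b>0$, \eqref{eq:diff} shows that $\A$, $\F$, and $\B$ are best exactly when
\[
u\ge k/b,\qquad k/s\le u\le k/b,\qquad u\le k/s,
\]
respectively.

Suppose that $b>\cs$. Then $\B$ is best, so $k/s\ge u>1$ and $s<1$. Thus $\A$ is used and is also best. Now $k/b\le u\le k/s$ forces $s=b=\theta$. Conversely, all three payoffs agree at $[\theta,\theta]$.

Suppose that $b=\cs>0$. The sign of $k/b-u$ is that of
\begin{align*}
Q(s)&=W\big(k(1-h)-b\big)\\
&=\big(k-(1+k)b\big)s^2-k\rho b^2s+\rho b^2(k-b).
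\end{align*}
The equilibria on this line are therefore $s=b$ if $Q(b)\le0$, $s=1$ if $Q(1)\ge0$, and the roots of $Q$ in $(b,1)$. Here $Q(b)$ has the sign of $\theta-b$, and $Q(1)=k-(1+k)b-\rho b^3$ has the sign of $\alpha-b$.

If $b\ge\theta$, then $s>b$ implies $h>\theta$ and $Q(s)<0$, leaving only $s=b$. If $\alpha<b<\theta$, then $Q(b)>0>Q(1)$, and the quadratic has exactly one root in between. If $b\le\alpha$, we get $s=1$ and at most two roots in $(b,1)$. It remains to decide when such a root exists.

If $s\in(b,1)$ is a root, then $b=k(1-h)\ge k(1-\gamma b)$, so $b\ge x$. Also $h[1,b]\le h[s,b]$, because $Q(1)\ge0$. By \eqref{eq:square}, $h$ increases strictly in $s$ up to $2\gamma b$, so $2\gamma b<1$. Thus $2\gamma x<1$, which means $k\gamma<1$.

Conversely, let $k\gamma<1$ and $x\le b\le\alpha$. At $[1,1/(2\gamma)]$ we have $h=1/2$, so $Q$ is negative there. This shows that $\alpha<1/(2\gamma)$, and hence $2\gamma b\in(b,1)$. By \eqref{eq:square} and $b\ge x$, we have $Q(2\gamma b)\le0<Q(b)$, which gives a root. \hfill$\square$

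\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\noindent\textbf{Item 1.}
Take $n$ players of power $c=1/n$, with $n$ large. For $b=O(c)$ and $s\ge1-c$, up to errors $O(c^2)$,
\begin{gather*}
U_\A[s,b]=1+b,\qquad U_\B[1,b]=1+\rho b,\\
U_\F[1,b]=1+(1+\rho)b .
\end{gather*}
Let $j\ge0$ be the least integer with $U_\F[1,jc]\ge U_\B[1,(j+1)c]$. For bounded $j$ the difference is $(j-\rho)c+O(c^2)$, so $1\le j\le\rho+1$. At $[1,jc]$, no switch between $\F$ and $\B$ gains, by the choice of $j$. No switch to $\A$ gains either, because $(1+\rho)j>j$ and $\rho j>j-1$.

\smallskip\noindent\textbf{Item 2.}
Choose $n\ge2$ with $d=(\theta-\cs)/n<\varepsilon$, and put $t=1-d/\theta\in(0,1)$. At $[\theta,\theta-d]$ we have $p/q=\rho t^2$ and $h=\theta-qd$, so
\[
\frac{U_\F}{1+k}-1=\frac{pd}{\theta t}-\frac{q^2d}{1-\theta+qd}.
\]
The ratio of the first term on the right to the second is
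\begin{align*}
\rho t\Big(\frac{1+\rho t^2}{k}+1-t\Big)
&\le\frac\rho k\big(t(2-t)+\rho t^3\big)\\
&<\frac{\rho(1+\rho)}{k}\le1 .
\end{align*}
Hence at $[\theta,\theta]$ a $\B$-player of power $d$, who earns $1+k$, loses strictly by choosing $\F$. Choosing $\A$ pays $1/(1-\theta+d)<1+k$. By continuity, for some $b$ slightly above $\theta$, the state $[b,b]$ passes $(\B,d')$ with $d'=(b-\cs)/n<\varepsilon$. There $u>k/b$, so it also passes $(\A,c)$ for all small $c$, as in the large-faction case. Take $n$ $\B$-players of power $d'$, and divide the power $1-b$ among sufficiently small $\A$-players.

\smallskip\noindent\textbf{Item 3.}
Take one $\A$-player of small power $c$, so that $g(c)<1-c$. Choose $r_\F$ strictly between $\max\{k,g(c)-c\}$ and $g(c)$. Divide the powers $r_\F$ and $1-r_\F-c$ among much smaller $\F$-players and $\A$-players, respectively. Since $g(c')\to k$ as $c'\to0$, every player satisfies its condition in \eqref{eq:edge}, while $r_\F<g(c)\le X$.

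\smallskip\noindent\textbf{Item 4.}
Take a single free player, of power $c=1-\cs$. It earns $1/c$ with $\A$. With $\F$ we have $1-h=qc$, so it earns $pk/\cs+1/c$, which is larger. \hfill$\square$

\end{document}
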